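Claude

*Autonomous unpublished manuscript*

Research Article

# When Is the Modulus Iteration for Nonlinear Complementarity Problems Independent of the Dimension?

Xie and Xu observed that their modulus iteration solves two nonlinear complementarity problems in a number of steps that hardly depends on the dimension. We determine when this happens. Suppose that the matrix is symmetric positive definite, the diagonal source is nondecreasing and Lipschitz, and the scalar parameter $\omega$ exceeds an explicit bound. Then, on each individual problem, halving the error from the worst initial vector in a ball takes a number of steps of exact order $1+\omega/\mu+\omega/\lambda$. Here $\mu$ is the quadratic growth constant on that ball, and $\lambda$ is the least eigenvalue of the matrix block on the strict contact set. The implied constants depend only on the matrix norm and the Lipschitz constant, relative to $\omega$. With the source extended to negative arguments as a Lipschitz function, we obtain a dimension-independent rate for both test problems. If the signs of the right-hand side of the first problem are instead chosen at random, the halving time is asymptotic in probability to $2\ln n/(\pi j_0^2)$, where $j_0$ is the first positive zero of the Bessel function $J_0$.

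## 1. Introduction

We study the nonlinear complementarity problem (NCP) of finding $u\in\mathbb R^n$ with

$$u\ge0,\qquad F(u)=Au+\Phi(u)+q\ge0,\qquad u^TF(u)=0,\tag{1}$$

where $A\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$, and $\Phi(u)=(\Phi_i(u_i))$ is a diagonal source term. Discretized obstacle problems are the standard examples.

Bai [2] developed modulus-based matrix splitting methods for the linear problem, and they were carried over to (1) in [3, 4]. Xie and Xu [1] did the same for a different modulus formulation due to Wu and Li [5]. With the trivial splitting, their method is called NMI. On two test problems it took between 13 and 16 steps as $n$ grew from 100 to 1600, and they suggested that its speed may be independent of the dimension.

The available bounds do not explain this. For symmetric positive definite $A$, a scalar parameter and a common slope bound $d$ for the $\Phi_i$, the convergence theorems of [1] require $d<\lambda_{\min}(A)$ in the case of NMI. Their symmetric test problem violates this at every size tested. For $\Phi=0$, the classical contraction factor is the maximum of $|\omega-a|/(\omega+a)$ over the eigenvalues $a$ of $A$ [2, 6]. With the parameter used in [1], this only guarantees that the error is halved in $O(n)$ steps.

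We ask which property of a problem makes the speed independent of $n$. Under Assumption 1 below, we obtain the following answers.

(i) For symmetric $A$, the halving time of NMI is bounded above and below by constant multiples of $1+\omega/\mu+\omega/\lambda$ (Theorems 1 and 2). Neither strict complementarity nor differentiability is needed, and the upper bound does not need symmetry. For Euclidean balls of initial errors, the same holds for the classical modulus iteration (Theorem 3).

(ii) NMI converges at a rate independent of $n$ on both test problems of [1], once the source is made Lipschitz on the negative axis (Theorem 4).

(iii) In the first test problem this is caused by the alternating signs of $q$. With sorted signs, the halving time has order $n$. With independent random signs, it is asymptotic in probability to $2\ln n/(\pi j_0^2)$ (Theorem 5).

The role of $\lambda$ is unexpected. The eventual rate of projected SOR is determined by the block of $A$ on the positive components of the solution [7]. The modulus iteration can also be slowed down by the block on which the solution vanishes.

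The closest earlier results concern operator splitting. For $\Phi=0$, both modulus iterations are forms of the Peaceman–Rachford method [8]. In general they are the Davis–Yin method [9] with relaxation parameter 2, which lies outside the range treated there. Giselsson and Boyd [10] give Peaceman–Rachford rates that are tight over a class of problems, and Demanet and Zhang [11] compute eventual rates for basis pursuit from principal angles. Linear convergence is tied to quadratic growth for projected gradient methods [12], and to error bounds for averaged iterations [13, 14]. As noted in [14, Section 4.1.2], the latter theory does not apply to the Peaceman–Rachford method, which is not averaged. To our knowledge, matching global bounds for individual problems were not known for the modulus iteration, even for $\Phi=0$.

The constant in (iii) comes from the known principal eigenvalue asymptotics among independent random obstacles [15, 16], and we adapt the coarse-graining idea of that theory. Our obstacles depend on the solution of (1), so they are not independent.

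Section 2 describes the methods and proves an energy inequality. Section 3 contains the general bounds, Section 4 treats the test problems, and Section 5 concludes.

## 2. Modulus Iteration Methods

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and put $|x|_A=\langle x,Ax\rangle^{1/2}$. Minima, absolute values and positive parts $x_+$ are taken componentwise. The vector $x_S$ equals $x$ on the index set $S$ and vanishes elsewhere. The following assumption is in force throughout.

**Assumption 1.** There are $L>0$ and $d\ge0$ such that

(a) $\langle x,Ax\rangle>0$ and $\|Ax\|^2\le L\langle x,Ax\rangle$ for all $x\ne0$;

(b) each $\Phi_i:\mathbb R\to\mathbb R$ is nondecreasing and $d$-Lipschitz;

(c) the parameter $\omega>0$ satisfies $dL<4\omega(\omega-d)$.

Condition (a) implies $\|A\|\le L$, and it holds with $L=\|A\|$ if $A$ is symmetric positive definite. Condition (c) does not involve $\lambda_{\min}(A)$, and it allows every $\omega>0$ when $d=0$. Since $F$ is continuous and strongly monotone, (1) has a unique solution $u^*$. Put $v^*=F(u^*)$.

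**Method 1** (NMI [1]). Given $u^0\in\mathbb R^n$, compute

$$(\omega I+A)u^{k+1}=|(A-\omega I)u^k+\Phi(u^k)+q|-q-\Phi(u^k).\tag{2}$$

We measure its error by $e^k=(I+A/\omega)(u^k-u^*)$. Note that $\|u^k-u^*\|\le\|e^k\|\le(1+L/\omega)\|u^k-u^*\|$.

**Method 2** (classical modulus iteration [3, 4]). Given $w^0\in\mathbb R^n$, compute

$$(\omega I+A)w^{k+1}=(\omega I-A)|w^k|-2\bigl(q+\Phi(w^k_+)\bigr),\tag{3}$$

and approximate $u^*$ by $w^k_+$. We measure its error by $e^k=w^k-u^*+v^*/\omega$.

Fix $R>0$ and $\nu\in\{2,\infty\}$. When $\nu=\infty$, we assume in addition that

$$\sum_{j\ne i}|a_{ij}|\le a_{ii}\le\omega\quad\text{for all } i.\tag{4}$$

For $0<\varepsilon<1$, let $T(\varepsilon)$ be the least $k$ such that $\|e^k\|\le\varepsilon\|e^0\|$ whenever $\|e^0\|_\nu\le R$. We call $T(1/2)$ the *halving time*.

Let $P=\{i:v_i^*>0\}$ be the strict contact set, and let $Q$ be its complement. Define

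$$\lambda=\min\{\langle f,Af\rangle:\ \|f\|=1,\ f=f_P\},$$

with $\lambda=\infty$ if $P$ is empty. Next, put $\psi_i(s)=\Phi_i(u_i^*+s)-\Phi_i(u_i^*)$, $G_i(s)=\int_0^s\psi_i$, and

$$E(f)=\tfrac12|f|_A^2+\langle v^*,f\rangle+\sum_iG_i(f_i),$$

$$\mu=\inf\bigl\{2E(f)/\|f\|^2:\ f\ne0,\ u^*+f\ge0,\ \|f\|_\nu\le R\bigr\}.$$

All terms of $E(f)$ are nonnegative when $u^*+f\ge0$. For symmetric $A$, $E(f)$ is the increase of the potential of $F$ from $u^*$ to $u^*+f$, so $\mu$ is the usual quadratic growth constant. Both $\lambda$ and $\mu$ are at least $\lambda_{\min}((A+A^T)/2)$. Finally, set

$$K=1+\omega/\mu+\omega/\lambda.$$

In Sections 2 and 3, the positive constants $c,C$ and those implied by $\lesssim$ depend only on $L/\omega$ and $d/\omega$. Dividing $A,\Phi,q$ and $\omega$ by $\omega$ changes neither $e^k$ nor $K$. In the lemmas and proofs of these sections we therefore take $\omega=1$. Then $d<1$ and

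$$\kappa:=\sqrt{dL/(4(1-d))}<1.$$

Consider one step of Method 1, and suppress the index $k$. Put

$$x=u-u^*,\quad y=Ax,\quad p=\psi(x),\quad m=\min(u,F(u)).$$

Thus $p_i=d_ix_i$ for some $d_i\in[0,d]$. Since $|a-b|=a+b-2\min(a,b)$, iteration (2) reads

$$e^k=x^k+y^k,\qquad e^{k+1}=e^k-2m^k.\tag{5}$$

The vectors $z=u-m$ and $\zeta=F(u)-m$ are nonnegative and complementary. Put $\xi=z-u^*$ and $\sigma=v^*-\zeta$. Then

$$x=\xi+m,\qquad m=y+p+\sigma,\qquad g_i:=\xi_i\sigma_i=z_iv_i^*+u_i^*\zeta_i\ge0.\tag{6}$$

We have $m_i=\min(u_i^*+x_i,\ v_i^*+y_i+p_i)$ and $\min(u_i^*,v_i^*)=0$, so $m_i$ lies between $x_i$ and $y_i+p_i$. Hence there is $\theta_i\in[0,1]$ with

$$\xi_i=\theta_i(x_i-y_i-p_i),\qquad\sigma_i=(1-\theta_i)(x_i-y_i-p_i).\tag{7}$$

We choose $\theta_i=1$ whenever $m_i=y_i+p_i$. Lastly, put

$$\rho_k=\|e^k\|,\qquad\Delta_k=\tfrac14(\rho_k^2-\rho_{k+1}^2)=\langle m^k,e^k-m^k\rangle.$$

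**Lemma 1.** *At each step of Method 1,*

$$\Delta\ge|x|_A^2-\frac\kappa L\|y\|^2+(1-\kappa)(1-d)\sum_i\theta_ip_ix_i+\sum_ig_i.\tag{8}$$

*In particular,*

$$|x|_A^2+\|y\|^2+\sum_i\theta_ip_ix_i+\sum_ig_i\lesssim\Delta.\tag{9}$$

*Moreover, $\|e^{k+1}\|_\nu\le\|e^k\|_\nu$ and $\|\xi^k\|_\nu\le\|e^k\|_\nu$.*

*Proof.* By (6) and (7),

$$m_i(e_i-m_i)=(x_i-\xi_i)(y_i+\xi_i)=x_iy_i+\theta_ip_i(x_i-p_i-y_i)+g_i.$$

Since $p_i^2\le dp_ix_i$, we have $p_i(x_i-p_i)\ge(1-d)p_ix_i$ and

$$\theta_i|p_iy_i|\le\sqrt{d\theta_ip_ix_i}\,|y_i|\le\kappa(1-d)\theta_ip_ix_i+\frac\kappa Ly_i^2.\tag{10}$$

Summing gives (8), and Assumption 1(a) then gives (9). In particular, $\rho_{k+1}\le\rho_k$.

Next, $\|x-y\|_\nu\le\|e\|_\nu$. For $\nu=2$, this follows from $\langle x,y\rangle\ge0$. For $\nu=\infty$, it follows from (4), which gives $\|I-A\|_\infty\le1$ and $\|(I+A)^{-1}\|_\infty\le1$. The identities

$$e_i^{k+1}=(1-\theta_i)(y_i-x_i)+\theta_i\bigl[(1-d_i)(x_i-y_i)-d_ie_i\bigr],\qquad 2\xi=x-y+e^{k+1}$$

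now give the remaining assertions. ∎

## 3. Convergence Theory

The decomposition $x=\xi+m$ separates two kinds of slow error. The part $\xi$ changes little from step to step and is controlled by $\mu$. The part $m$ alternates in sign. The next lemma shows that this alternation can persist only on $P$.

**Lemma 2.** *For Method 1,*

$$E(\xi^k)+|m^k|_A^2\lesssim\Delta_k+\Delta_{k+1}\quad(k\ge0),\qquad\|m_Q^k\|^2\lesssim\Delta_{k-1}+\Delta_k\quad(k\ge1).\tag{11}$$

*Proof.* By (9), $|e^k|_A\le|x^k|_A+\sqrt L\|y^k\|\lesssim\sqrt{\Delta_k}$. Since $2m^k=e^k-e^{k+1}$ and $\xi^k=x^k-m^k$, we get

$$|m^k|_A^2+|\xi^k|_A^2\lesssim\Delta_k+\Delta_{k+1}.$$

Also, $\langle v^*,\xi\rangle=\langle v^*,z\rangle\le\sum_ig_i\lesssim\Delta$.

The function $G_i$ is convex and nonnegative, and its derivative is $d$-Lipschitz. Hence

$$G_i(a+b)\le G_i(a+b)+G_i(a-b)\le2G_i(a)+db^2.$$

The number $\theta_i(x_i-p_i)$ lies between $0$ and $\theta_ix_i$, so (7) gives

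$$G_i(\xi_i)\le2G_i(\theta_ix_i)+dy_i^2\le2\theta_ip_ix_i+dy_i^2.$$

Together with (9), this proves the first estimate.

Now let $i\in Q$ and put $h_i=|y_i|+\theta_i|p_i|$. By (9), $\sum_ih_i^2\lesssim\Delta$. Since $v_i^*=0$, there are two cases.

If $m_i=y_i+p_i$, then $\theta_i=1$ and $|m_i|\le h_i$.

Otherwise, $x_i\le u_i=m_i<y_i+p_i$. If $x_i\le0$, then $p_i\le0$ and $m_i\le|y_i|$. If $x_i>0$, then $x_i\le|y_i|/(1-d)$, so $m_i\le|y_i|+dx_i\le|y_i|/(1-d)$.

Thus $m_i^k\le h_i^k/(1-d)$ at every step. It remains to bound $m_i^k$ from below in the second case. By (5) and $u^{k-1}\ge m^{k-1}$,

$$m_i^k=u_i^k=u_i^{k-1}-2m_i^{k-1}+y_i^{k-1}-y_i^k\ge-\frac{h_i^{k-1}}{1-d}-h_i^{k-1}-h_i^k.$$

Therefore $|m_i^k|\lesssim h_i^{k-1}+h_i^k$ on $Q$, which proves the second estimate. ∎

**Theorem 1.** *Let Assumption 1 hold, together with (4) if $\nu=\infty$. If $\|e^0\|_\nu\le R$, then Method 1 satisfies*

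$$\|e^{k+3}\|^2\le(1-c/K)\|e^k\|^2\qquad(k\ge0).$$

*Consequently, $T(\varepsilon)\le CK\ln(2/\varepsilon)$.*

*Proof.* We have $u^*+\xi^k=z^k\ge0$, and $\|\xi^k\|_\nu\le R$ by Lemma 1. Hence $\mu\|\xi^k\|^2\le2E(\xi^k)$. If $P\ne\emptyset$, every vector $f$ satisfies

$$\lambda\|f_P\|^2\le|f_P|_A^2\le2|f|_A^2+2L\|f_Q\|^2.\tag{12}$$

Apply this to $m^k$ and use Lemma 2. For $k\ge1$ we obtain

$$\rho_{k+2}^2\le\rho_k^2\le2(1+L)^2\bigl(\|\xi^k\|^2+\|m^k\|^2\bigr)\le CK(\rho_{k-1}^2-\rho_{k+2}^2).$$

Rearranging proves the theorem. ∎

The next lemma gives the lower bound in terms of $\lambda$. Its constant 2 will be needed in Section 4.

**Lemma 3.** *Let $A$ be symmetric, let $f=f_P$ be a unit vector, and put*

$$\Gamma=|f|_A^2+\frac{\kappa}{(1-\kappa)L}\|Af\|^2.$$

*If $e^0=\beta f$ with $0<2\beta<\min_{i\in P}v_i^*$, then Method 1 satisfies*

$$\rho_0-\rho_\ell\le2\Gamma\sum_{k<\ell}\rho_k\qquad(\ell\ge1).\tag{13}$$

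*Proof.* At every step, $|x_i-y_i-p_i|\le2\rho_k\le2\beta$. For $i\in P$ this forces $m_i=x_i$, and hence $e_i^{k+1}=-e_i^k+2y_i^k$. The numbers $\alpha_k=(-1)^k\langle f,e^k\rangle$ therefore satisfy $|\alpha_k-\alpha_{k+1}|=2|\langle Af,x^k\rangle|$.

The matrix $A_\kappa=A-(\kappa/L)A^2$ is positive definite. Diagonalizing $A$ shows that $\langle Af,A_\kappa^{-1}Af\rangle\le\Gamma$, and (8) gives $\langle x^k,A_\kappa x^k\rangle\le\Delta_k$. By the Cauchy–Schwarz inequality,

$$\alpha_k-\alpha_{k+1}\le2\sqrt{\Gamma\Delta_k}\le\sqrt{2\Gamma\rho_k(\rho_k-\rho_{k+1})}\le\Gamma\rho_k+\tfrac12(\rho_k-\rho_{k+1}).$$

Sum over $k<\ell$, and use $\alpha_0=\rho_0$ and $\alpha_\ell\le\rho_\ell$. ∎

**Theorem 2.** *Under the hypotheses of Theorem 1, suppose also that $A$ is symmetric. Then the halving time of Method 1 satisfies*

$$c\Bigl(1+\frac\omega\mu+\frac\omega\lambda\Bigr)\le T(1/2)\le C\Bigl(1+\frac\omega\mu+\frac\omega\lambda\Bigr).$$

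*In particular, a family of such problems with fixed $L,d,\omega$ has bounded halving time if and only if both $\mu$ and $\lambda$ are bounded away from zero.*

*Proof.* Theorem 1 gives the upper bound. Write $T=T(1/2)$, and note that $T\ge1$.

If $P\ne\emptyset$, apply Lemma 3 with $\beta\le R$ to a minimizer $f$ in the definition of $\lambda$. Then $\Gamma\le\lambda/(1-\kappa)$, and (13) with $\ell=T$ gives $T\ge(1-\kappa)/(4\lambda)$.

To treat $\mu$, we first show that there is a constant $C_0\ge1$ such that

$$\langle f,m^k\rangle\le C_0\bigl(E(f)+\Delta_k\bigr)\quad\text{whenever }u^*+f\ge0.\tag{14}$$

We use $m=y+p+\sigma$. By symmetry, $\langle f,y\rangle\le\frac12|f|_A^2+\frac12|x|_A^2$. Since $-f_i\le u_i^*$,

$$f_i\sigma_i\le f_iv_i^*+g_i.\tag{15}$$

Convexity gives $f_ip_i\le G_i(f_i)+p_ix_i$. If $\theta_i\ge1/2$ or $|y_i|\ge(1-d)|x_i|/2$, then $p_ix_i\lesssim\theta_ip_ix_i+y_i^2$.

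In the remaining case, (7) shows that $\sigma_i$ has the sign of $x_i$ and that $|\sigma_i|\ge(1-d)|x_i|/4$. So either $f_ip_i\le0$ or $f_ip_i\le4f_i\sigma_i/(1-d)$, and (15) applies. Summing these estimates and using (9) proves (14).

Choose $f$ admissible in the definition of $\mu$, with $E(f)\le\mu\|f\|^2$. Start from $e^0=\beta f$, where $\beta=1/(2C_0)$. Since $\sum_k\Delta_k\le\beta^2\|f\|^2/4$, equations (5) and (14) give

$$\frac\beta2\|f\|^2\ge\langle f,e^T\rangle\ge\Bigl(\beta-2C_0T\mu-\frac{C_0\beta^2}2\Bigr)\|f\|^2=\Bigl(\frac{3\beta}4-2C_0T\mu\Bigr)\|f\|^2.$$

Thus $T\ge1/(16C_0^2\mu)$. The three lower bounds together prove the theorem. ∎

**Theorem 3.** *For $\nu=2$, Theorems 1 and 2 also hold for Method 2. Hence, under Assumption 1 and with the same $\omega$, the halving times of the two methods agree up to a constant factor on every problem with symmetric $A$.*

*Proof.* Now put $z=w_+$ and $\zeta=(-w)_+$, and define $\xi,\sigma,g$ from them as before. Then $e=\xi+\sigma$, and $g\ge0$ gives $\|\xi\|\le\|e\|$. Redefine

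$$p=\psi(\xi),\quad x=(I+A)^{-1}(\xi-\sigma-p),\quad y=Ax,\quad m=\xi-x=y+p+\sigma.$$

Equation (3) says that $(I+A)(e^{k+1}-e^k)=-2(A\xi+p+\sigma)$. Hence

$$e^{k+1}=e^k-2m^k=x^k-y^k-p^k,$$

$$\Delta=\langle m,x+\sigma\rangle=\langle x,y\rangle+\langle p,\xi-p-y\rangle+\langle\sigma,\xi-p\rangle.$$

Using (10) with $\theta_i=1$ and with $\xi_i$ in place of $x_i$, we obtain

$$\Delta\ge|x|_A^2-\frac\kappa L\|y\|^2+(1-\kappa)(1-d)\langle p,\xi\rangle+(1-d)\sum_ig_i.\tag{16}$$

Thus $|x|_A^2$, $\|y\|^2$, $\|p\|^2$, $\langle p,\xi\rangle$ and $\sum_ig_i$ are all $\lesssim\Delta$.

For $k\ge1$, we have $\xi^k+\sigma^k=x^{k-1}-y^{k-1}-p^{k-1}$ and $\xi^k-\sigma^k=x^k+y^k+p^k$. Together with $G_i(\xi_i)\le p_i\xi_i$ and $\langle v^*,\xi\rangle\le\sum_ig_i$, these give

$$E(\xi^k)+|\sigma^k|_A^2\lesssim\Delta_{k-1}+\Delta_k.$$

For $i\in Q$, the iteration reads $w_i^k=|w_i^{k-1}|-2(y_i^{k-1}+p_i^{k-1})$. Therefore $\|\sigma_Q^k\|^2=\|\zeta_Q^k\|^2\lesssim\Delta_{k-1}$. The upper bound follows as in Theorem 1, with (12) applied to $\sigma^k$.

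For the lower bounds, first take $e^0$ as in Lemma 3. Then $w_i^k<0$ on $P$ for all $k$, so $\xi_i=p_i=0$ and $e_i^{k+1}=-e_i^k-2y_i^k$ there. The proof of (13) applies with (16) in place of (8). Inequality (14) follows from (15), (16) and $f_ip_i\le G_i(f_i)+p_i\xi_i$. The rest of the proof of Theorem 2 is unchanged. ∎

*Remark 1.* Averaging removes the term $\omega/\lambda$, in line with [13, 14]. If each new iterate of Method 1 is replaced by its mean with the previous one, then $\|e\|^2$ decreases by $2\langle m,e-m\rangle+\|m\|^2$. By (9) and the first part of the proof of Lemma 2, this quantity controls $E(\xi)+\|m\|^2$. The halving time is then $\lesssim1+\omega/\mu$.

## 4. The Test Problems

The problems of [1] live on the grid $\Lambda=\{1,\dots,t\}^2$, ordered lexicographically, with $n=t^2$. In both, $\Phi_i=\varphi$ for all $i$ and $q=(1,-1,1,-1,\dots)^T$.

**Problem 1.** $A$ is the five-point matrix, with diagonal entries $4$ and entries $-1$ for grid neighbours, and $\varphi(s)=s/(1+s)$.

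**Problem 2.** The diagonal entries are $4$, the preceding and following neighbours in each direction have entries $-3/2$ and $-1/2$, and $\varphi(s)=\arctan s$.

Method 1 can evaluate $\varphi$ at negative arguments, where $s/(1+s)$ has a pole. In Problem 1 we therefore use any nondecreasing extension of $\varphi|_{[0,\infty)}$ with Lipschitz constant at most $9/4$. This does not change (1), and the original formula may be kept on $[-1/3,\infty)$.

In this section we use Method 1 with $\omega=4$, as in [1], and $\nu=\infty$. Constants may depend on the fixed radius $R$, but not on $n$.

Both matrices have the form $4(I-S)$, where $S\ge0$ has row and column sums at most one. Hence

$$8\langle x,Ax\rangle-\|Ax\|^2=16(\|x\|^2-\|Sx\|^2)\ge0.$$

Both have the five-point matrix as their symmetric part. Thus (4) holds, and Assumption 1 holds with $L=8$ and $d=9/4$. We need a standard comparison principle.

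**Lemma 4.** *Consider either problem, with any $q\in\{-1,1\}^n$. Then $q_i=1$ for all $i\in P$. Moreover, suppose that $\bar u\ge0$ and that each $i$ satisfies $F_i(\bar u)\ge0$ or $\bar u_i\ge u_i^*$. Then $u^*\le\bar u$.*

*Proof.* If $i\in P$, then $u_i^*=0$, so $0<v_i^*\le q_i$.

Let $f=(u^*-\bar u)_+$. Where $f_i>0$, we have $F_i(u^*)=0\le F_i(\bar u)$, and so $(Af)_i\le(A(u^*-\bar u))_i\le0$. Hence $\langle f,Af\rangle\le0$, which gives $f=0$. ∎

**Theorem 4.** *In Problems 1 and 2, $\lambda\ge2$ and $\mu\ge(R+3/2)^{-2}$ for every $n$. Hence NMI, with $\omega=4$ and the source extended as above, satisfies $T(\varepsilon)\le C\ln(2/\varepsilon)$ with $C$ independent of $n$.*

*Proof.* A site with $q_i=1$ has at most two neighbours of the same sign. Lemma 4 and Gershgorin's theorem, applied to the symmetric part of $A$, give $\lambda\ge2$.

Let $\bar u_i=0$ where $q_i=1$. At the other sites, let $\bar u_i=1/2$ if $t$ is even and $\bar u_i=1/4$ if $t$ is odd. Then $A\bar u+q\ge0$, so $u^*\le1/2$ by Lemma 4. Consequently,

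$$\mu\ge\min_{[0,R+1/2]}\varphi'\ge(R+3/2)^{-2}.$$

Now apply Theorem 1. ∎

The initial vector $(1,0,1,0,\dots)^T$ of [1] is covered by $R=3$. Their stopping test $\|\min(u^k,F(u^k))\|<\varepsilon$ is therefore met after $O(\ln(2n/\varepsilon))$ steps. Here $n$ enters only through the initial error, which is at most $3\sqrt n$.

*Remark 2.* The suggestion in [1] also concerns the SOR variant

$$\bigl((4+4/\alpha)I-A_1\bigr)(u^{k+1}-u^k)=-2\min(4u^k,F(u^k)),$$

where $A=4I-A_1-A_2$ with $A_1$ strictly lower and $A_2$ strictly upper triangular. For $0<\alpha<4/5$, diagonal dominance suffices. Put $a=4/\alpha-4>1$. Suppose that $\|x^k\|_\infty\le R$ and that the difference quotients of $\varphi$ on $[-R,R+1/2]$ lie in $[d_0,1]$, with $d_0>0$. As in (7),

$$(8+a)x_i^{k+1}=(A_1x^{k+1})_i+(1-\theta_i)(ax^k-A_1x^k)_i+\theta_i\bigl((a-2d_i)x^k+A_1x^k+2A_2x^k\bigr)_i,$$

with $d_i\in[d_0,1]$. The row sums of $A_1$ are at most 3, and those of $A_1+A_2$ are at most 4. Hence $\|x^k\|_\infty$ contracts by the factor $1-2\min(d_0,a-1)/(8+a)$, for every $n$.

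We now keep the matrix and source of Problem 1 and allow any $q\in\{-1,1\}^n$. Vectors other than $q$ are extended by zero to $\mathbb Z^2$. Let $\tilde A$ be the five-point operator on $\mathbb Z^2$. For any finitely supported $x$, we write $|x|_A^2=\langle x,\tilde Ax\rangle$, which is the sum of $(x_i-x_j)^2$ over all lattice edges. Put $U=\|u^*\|_\infty$. Wherever $u_i^*>0$,

$$(\tilde Au^*)_i=\frac1{1+u_i^*}-(1+q_i).\tag{17}$$

**Lemma 5.** *(a) If $i\in\Lambda$, and $q=1$ at all sites of $\Lambda$ within distance $2\sqrt U+1$ of $i$, then $i\in P$.*

*(b) For every $V>0$, the following holds on $\mathbb Z^2$:*

$$\tilde A(u^*-V)_+\le1/V-2\cdot\mathbf 1_{\{u^*>V,\ q=1\}}.$$

*Proof.* (a) Let $i'$ be $i$ or one of its neighbours in $\Lambda$, and put $\bar u_j=\|j-i'\|^2/4$ on $\Lambda$. Then $A\bar u\ge-1$. Thus $F_j(\bar u)\ge0$ if $\|j-i'\|\le2\sqrt U$, and $\bar u_j>U$ otherwise. Lemma 4 gives $u_{i'}^*=0$. Hence $v_i^*=1$.

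(b) Where $u_i^*\le V$, the left side is nonpositive. Elsewhere it is at most $(\tilde Au^*)_i$, and (17) applies. ∎

The Faber–Krahn inequality states that $\int f^2\le|D|(\pi j_0^2)^{-1}\int|\nabla f|^2$ for every bounded open $D\subset\mathbb R^2$ and every $f\in H_0^1(D)$. We use it in the following form.

**Lemma 6.** *For every $\delta>0$ there is $C_\delta$ such that, for all finite $S\subset\mathbb Z^2$ and all finitely supported $x$,*

$$\|x\|^2\le\Bigl(\frac{(1+\delta)|S|}{\pi j_0^2}+C_\delta\Bigr)|x|_A^2+C_\delta\|x_{S^c}\|^2.$$

*Proof.* We may assume that $x\ge0$ and $S\ne\emptyset$. Cut the unit cells along parallel diagonals, and let $\hat x$ be the piecewise linear interpolant of $x$. Let $\bar x=x_i$ on $i+[0,1)^2$. Then $\int|\nabla\hat x|^2=|x|_A^2$ and $\int(\hat x-\bar x)^2\le C|x|_A^2$.

Let $a$ be the integral of $\hat x^2$ outside $S+[0,1)^2$, so that $a\le2\|x_{S^c}\|^2+C|x|_A^2$. Put $h=\sqrt{a/(\delta|S|)}$. By Chebyshev's inequality, $\{\hat x>h\}$ has area at most $(1+\delta)|S|$. Hence

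$$\int(\hat x-h)_+^2\le\frac{(1+\delta)|S|}{\pi j_0^2}|x|_A^2,\qquad\int\min(\hat x,h)^2\le h^2|S|+a=(1+1/\delta)a.$$

Write $\bar x=(\hat x-h)_++[\min(\hat x,h)+\bar x-\hat x]$, and use $(X+X')^2\le(1+\delta)X^2+(1+1/\delta)X'^2$. Renaming $\delta$ gives the claim. ∎

In the next two lemmas, the $q_i$, $i\in\mathbb Z^2$, are independent uniform signs. "With high probability" means with probability tending to one as $t\to\infty$. Put

$$N=\ln n,\qquad\lambda_n=\pi j_0^2\ln2/N.$$

**Lemma 7.** *With high probability, $U\le N^{0.9}$.*

*Proof.* Fix $q$ with $U>N^{0.9}$, and let $u_i^*=U$. Run a simple random walk $X_k$ on $\mathbb Z^2$ from $i$. Let $\tau$ be the first time at which $u^*(X_k)\le U/2$, and let $H=\lceil N^{3/2}\rceil$. By (17) and optional stopping,

$$4\,\mathbb E\bigl[U-u^*(X_{H\wedge\tau})\bigr]+\mathbb E\sum_{k<H\wedge\tau}(1+q(X_k))=\mathbb E\sum_{k<H\wedge\tau}\frac1{1+u^*(X_k)}\le\frac{2H}U.$$

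Both terms on the left are nonnegative. The first gives $\mathbb P(\tau\le H)\le H/U^2$. With $\pi_{ij}=H^{-1}\sum_{k<H}\mathbb P(X_k=j)$, the second then gives, for large $n$,

$$1+\sum_j\pi_{ij}q_j\le\frac2U+\frac{2H}{U^2}\le\frac12.$$

For each fixed $i$, the weights $\pi_{ij}$ are deterministic and sum to one. They are at most $C\ln H/H$, because $\mathbb P(X_k=j)\le C/(k+1)$. By Hoeffding's inequality, the last display holds with probability at most $\exp(-cH/\ln H)=o(1/n)$ over the choice of $q$. A union bound over $i\in\Lambda$ finishes the proof. ∎

**Lemma 8.** *For every $\delta\in(0,1/10)$ there are $V$ and $C_\delta$ with the following property. Let $Y=\{i\in\Lambda:q_i=-1,\ u_i^*\le4V+2\}$. With high probability, all $x\in\mathbb R^n$ satisfy*

$$\|x\|^2\le(1+C\delta)\lambda_n^{-1}|x|_A^2+C_\delta\|x_Y\|^2,\tag{18}$$

*where $C$ is an absolute constant.*

*Proof.* Tile $\mathbb Z^2$ by square blocks of side $b=\lfloor N^{0.48}\rfloor$. Call a block *mixed* if at least $\eta b^2$ of its edges join opposite signs, and *plain* otherwise. Along a Hamiltonian path of a block, sign changes occur independently with probability $1/2$. By the binomial tail bound, we can fix $\eta=\eta(\delta)>0$ such that, for large $n$, a block is plain with probability at most $2^{-(1-\delta)b^2}$. Put $V=100/\eta$, and work on the event of Lemma 7, on which $U=o(b^2)$.

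*Mixed blocks.* Let $B$ be mixed. Choose $\chi:\mathbb Z^2\to[0,1]$ that equals one on $B$, is supported in the concentric square of side $3b$, and satisfies $|\tilde A\chi|\le C/b^2$. Testing Lemma 5(b) against $\chi$ gives

$$2\,\#\{i\in B:u_i^*>V,\ q_i=1\}\le9b^2/V+CU\le\eta b^2/4.$$

Suppose that $i,j\in\Lambda$ are neighbours with $q_i=1$, $q_j=-1$ and $u_i^*\le V$. Then $F_i(u^*)\ge0$ gives $u_j^*\le4V+2$, so $j\in Y$. Hence every edge of $B$ joining opposite signs has an endpoint in $Y\cup\Lambda^c$ or in the set just counted. Each site meets at most four edges, so

$$|B\cap(Y\cup\Lambda^c)|\ge\eta b^2/8.$$

Let $\mathcal D_B$ be the sum of $(x_i-x_j)^2$ over the edges of $B$, and let $a$ be the mean of $x$ on $B$. The Poincaré inequality gives $\sum_{i\in B}(x_i-a)^2\le b^2\mathcal D_B$. Since $x$ vanishes off $\Lambda$, it follows that $\eta b^2a^2/8\le2\|x_{Y\cap B}\|^2+2b^2\mathcal D_B$. Summing over the mixed blocks, whose union we denote by $\mathcal M$, we get

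$$\|x_{\mathcal M}\|^2\le C_\delta\bigl(b^2|x|_A^2+\|x_Y\|^2\bigr).\tag{19}$$

*Plain blocks.* We use the standard IMS localization. Take functions $\chi_r$ with $\sum_r\chi_r^2=1$, each supported in a square of side $2N$, such that $\sum_r(\chi_r(i)-\chi_r(j))^2\le C/N^2$ for neighbours $i,j$. Products of the translates of $\cos(\pi s/(2N))\mathbf 1_{|s|\le N}$ by multiples of $N$ have these properties. Expanding the squares edge by edge gives

$$\sum_r|\chi_rx|_A^2\le|x|_A^2+CN^{-2}\|x\|^2.\tag{20}$$

For large $n$, at most $n$ of the supporting squares meet $\Lambda$, and each meets at most $N^2$ blocks. Let $\ell=\lceil N/((1-3\delta)b^2\ln2)\rceil$. A given square meets $\ell$ or more plain blocks with probability at most

$$\bigl(N^22^{-(1-\delta)b^2}\bigr)^\ell\le2^{-(1-2\delta)b^2\ell}\le n^{-(1-2\delta)/(1-3\delta)}=o(1/n).$$

So, with high probability, each of these squares contains at most $N/((1-3\delta)\ln2)$ sites of plain blocks.

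Apply Lemma 6 to $\chi_rx$, with $S$ the set of those sites, and sum over $r$. By (19) and (20),

$$\|x\|^2\le\Bigl(\frac{1+\delta}{(1-3\delta)\lambda_n}+C_\delta\Bigr)\bigl(|x|_A^2+CN^{-2}\|x\|^2\bigr)+C_\delta\bigl(b^2|x|_A^2+\|x_Y\|^2\bigr).$$

Since $1/\lambda_n$ has order $N$ and $b^2=o(N)$, this implies (18) for large $n$. ∎

**Theorem 5.** *Apply NMI with $\omega=4$ to the matrix and the extended source of Problem 1. Let $\nu=\infty$, and fix $R>0$.*

*(a) If the first $\lceil n/2\rceil$ entries of $q$ are $1$ and the others are $-1$, then $cn\le T(1/2)\le Cn$.*

*(b) If the entries of $q$ are independent uniform signs, then for each fixed $\varepsilon\in(0,1)$,*

$$\frac{T(\varepsilon)}{\ln n}\longrightarrow\frac{2\log_2(1/\varepsilon)}{\pi j_0^2}\quad\text{in probability as }t\to\infty.$$

*Proof.* (a) We have $A^{-1}\ge0$ and $\|A^{-1}\|_\infty\le(t+1)^2/8$. Lemma 5(b) with $V=t$ therefore gives $U\le2t$. For large $t$, Lemma 5(a) shows that $P$ contains a square of side $\lfloor t/4\rfloor$, so $\lambda\le C/n$. On the other hand, $\lambda,\mu\ge\lambda_{\min}(A)\ge c/n$. The claim follows from Theorem 2.

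(b) We must show that $\lambda_nT(\varepsilon)/2\to\ln(1/\varepsilon)$ in probability. Fix a small $\delta>0$, and work on the events of Lemmas 7 and 8. Lemmas 1–3 apply to the normalized data $A/4,\Phi/4,q/4$. Constants denoted by $C$ do not depend on $\delta$.

*Upper bound.* Let $\|e^0\|_\infty\le R$ and $k\ge1$. By Lemma 4, $Y\subset Q$. For $i\in Y$, both $u_i^*$ and $z_i^k$ lie in $[0,4V+2+R]$, where $\varphi'$ is bounded below by a positive constant. Hence $\|\xi_Y^k\|^2\le C_\delta E(\xi^k)$, and Lemma 2 gives

$$\|x_Y^k\|^2\le C_\delta(\Delta_{k-1}+\Delta_k+\Delta_{k+1}).\tag{21}$$

Write $x^k=x'+x''$, where $x'$ is the spectral component for the eigenvalues of $A$ in $[0,8\delta]$. By (8),

$$4\Delta_k\ge\langle x^k,(A-A^2/8)x^k\rangle\ge(1-\delta)|x'|_A^2.$$

By (9), $\|x''\|^2\le C_\delta\Delta_k$ and $\rho_k^2\le\|x^k\|^2+C\Delta_k$. Applying (18) to $x'$ and using (21), we obtain

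$$\rho_k^2\le M(\rho_k^2-\rho_{k+1}^2)+C_\delta(\rho_{k-1}^2-\rho_{k+2}^2),\qquad M=(1+C\delta)/\lambda_n.$$

Put $W_k=M\rho_k^2+C_\delta(\rho_{k-1}^2+\rho_k^2+\rho_{k+1}^2)$ and $M'=M+3C_\delta$. Since $\rho_k$ is nonincreasing, $W_k-W_{k+1}\ge\rho_k^2\ge W_{k+1}/M'$. Thus

$$M'\rho_{k+2}^2\le W_{k+1}\le(1+1/M')^{-k}M'\rho_0^2.$$

For large $n$, it follows that

$$\rho_k\le\rho_0\exp(-\gamma(k-2))\quad(k\ge0),\qquad\gamma=(1-C\delta)\lambda_n/2.\tag{22}$$

Hence $T(\varepsilon)\le3+\gamma^{-1}\ln(1/\varepsilon)$.

*Lower bound.* Define $r$ by $\pi r^2=(1-\delta)N/\ln2$. The grid contains at least $cn/N$ disjoint discs of radius $r$. Each carries only positive signs with probability $n^{-1+\delta+o(1)}$. By independence, with high probability at least one of them does. Let $i_0$ be its centre.

Choose a nonzero smooth function $\phi$, compactly supported in the open unit disc, with $\int|\nabla\phi|^2\le(1+\delta)j_0^2\int\phi^2$. Let $f$ be the unit vector with $f_i$ proportional to $\phi((i-i_0)/r)$. Since $\sqrt U\le N^{0.45}=o(r)$, Lemma 5(a) shows that $f$ is supported in $P$ for large $n$. Riemann sums give

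$$|f|_A^2\le(1+C\delta)\lambda_n,\qquad\|Af\|^2\le C_\delta r^{-4}=o(\lambda_n).$$

Thus Lemma 3, with $\beta\le R$, applies to $A/4$ with $\Gamma\le(1+C\delta)\lambda_n/4$. Insert (22) into (13), with $\ell=T(\varepsilon)$. For large $n$,

$$1-\varepsilon\le2\Gamma\sum_{k<T(\varepsilon)}\exp(-\gamma(k-2))\le(1+C\delta)\bigl(1-\exp(-\gamma T(\varepsilon))\bigr).$$

Therefore $T(\varepsilon)\ge\gamma^{-1}\ln(1/(\varepsilon+C\delta))$. Since $\delta$ is arbitrary, the two bounds prove (b). ∎

## 5. Conclusions

For symmetric problems satisfying Assumption 1, two numbers determine the halving time of the modulus iteration up to constants: the quadratic growth constant and the least eigenvalue of the strict contact block. Both stay bounded away from zero in the test problems of [1], which explains the dimension independence observed there for NMI. Changing only the signs of $q$ in Problem 1 produces halving times of order $1$, $\ln n$ or $n$.

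The lower bounds concern the worst initial vector and a fixed error reduction, so a particular initial vector may do better. The characterization covers scalar parameters and the trivial splitting. For the SOR variant we have treated only $\alpha<4/5$, and a two-sided bound for general splittings remains open.
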